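\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\On}{\mathsf O(n)}
\newcommand{\SP}{\mathsf{SP}(n)}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Sample Threshold of Dictionary Learning\\ via $\ell^4$-Norm Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhai, Yang, Liao, Wright and Ma proved that maximizing the $\ell^4$-norm over the orthogonal group approximately recovers an $n\times n$ orthogonal dictionary from order $n^2\ln n$ Bernoulli--Gaussian samples. We determine the exact number of samples that this program needs, and its exact error, for fixed sparsity $\theta$ and $n\to\infty$. There is an all-or-nothing transition at
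\[
p_4=\Big(\frac{8}{3\pi}\Big)^4\frac{\theta\,n^2}{3(1-\theta)}.
\]
Below it, every global maximizer is asymptotically uncorrelated with the dictionary. Above it, every global maximizer recovers every atom, and the mean squared error per atom from $p=e^{o(n^2)}$ samples is $(1+o(1))\,n/(3(1-\theta)^2p)$. We also find the exact threshold for the $\ell^q$-norm for all $2<q\le4$. For $q=3$ it has order $n^{3/2}$, where the earlier guarantee needed more than $n^{5/2}$ samples. The main tool is an asymptotically sharp inequality for the nuclear norm of a deterministic matrix plus a weighted random matrix.
\end{abstract}

\noindent\textbf{Keywords:} dictionary learning, $\ell^4$-norm maximization, orthogonal group, phase transition, nuclear norm

\section{Introduction and Overview}

\subsection{Motivation}
Many signals are sparse in a basis that is not known in advance. Learning that basis from examples is the problem of complete dictionary learning. In the standard model one observes
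\begin{equation}\label{eq:model}
Y=D_oX_o\in\R^{n\times p},\qquad D_o\in\On,
\end{equation}
where the entries of $X_o$ are i.i.d.\ $\mathrm{BG}(\theta)$. That is, each entry is standard normal with probability $\theta\in(0,1)$ and zero otherwise. The columns of $D_o$, called atoms, are determined only up to order and sign.

Zhai et al.\ \cite{Zhai} proposed to estimate all atoms at once by solving
\begin{equation}\label{eq:prog}
\max_A\ \|AY\|_q^q\quad\text{subject to}\quad A\in\On
\end{equation}
with $q=4$, where the norm is entrywise. The error of a maximizer $\hat A$ is
\[
\operatorname{err}(\hat A)=\frac1n\min_{P\in\SP}\|\hat A^\top-D_oP\|_F^2\in[0,2],
\]
where $\SP$ is the group of signed permutations. Their main theorem gives $\operatorname{err}(\hat A)\le C_\theta\eps$ with probability $1-1/p$ when $p=\Omega(\theta n^2\ln n/\eps^2)$. For fixed $\theta$ this reads
\begin{equation}\label{eq:old}
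\operatorname{err}(\hat A)\lesssim\sqrt{n^2\ln n/p}.
\end{equation}
Their experiments suggest that more is true. They show an abrupt transition at a quadratic sample size, where \eqref{eq:old} gives no information, and an error that depends on $n/p$ rather than $n^2/p$. This paper proves both phenomena for the global maximizers, with exact constants.

\subsection{Our Approach and Connection to Prior Works}
The proof of \eqref{eq:old} shows that the objective is uniformly close to its expectation. This is false when $p$ has order $n^2$, because a row of $A$ that points at a single sample gains order $n^2$ from that sample alone. We keep these large terms, which we call \emph{spikes}. We then determine how much an orthogonal matrix can gain from spikes and from true atoms together.

\subsubsection{Norm Maximization for Dictionary Learning}
Shen et al.\ \cite{Shen} extended the guarantee of \cite{Zhai} to integers $q>2$. They obtain error $C_\theta\eps$ from $\Omega(\eps^{-2}n\ln(n/\eps)(\theta n\ln^2n)^{q/2})$ samples. Boumal \cite{Boumal} and, independently, Jin \cite{Jin} proved the conjecture of \cite{Zhai} that the population $\ell^4$-objective has no spurious local maximizers. That result does not concern the sample size, and we do not use it.

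\subsubsection{Independent Component Analysis and Varimax}
For $q=4$, program \eqref{eq:prog} is a kurtosis method for independent component analysis (ICA), and it is closely related to the varimax rotation. Spikes are known in ICA as overlearning \cite{SV}. Auddy and Yuan \cite{AY} showed that maximizing sample kurtosis over the \emph{sphere} is consistent for $p\gg n^2$ and inconsistent for $p\ll n^2$. They also constructed different estimators with squared error of order $n/p$. For varimax in growing dimension, Han and Zhang \cite{HZ} showed that $p\gtrsim n^2\ln^2p$ suffices at fixed kurtosis. Thus the orders $n^2$ and $n/p$ already appear in related problems. Asymptotic variances of kurtosis methods in fixed dimension are also classical \cite{MTNO}.

To our knowledge, the following are new: the existence and location of a sharp threshold for \eqref{eq:prog}, the absence of a phase of partial recovery, and an exact error formula that holds all the way down to the threshold.

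\subsubsection{Random Matrices}
We isolate the spikes by truncation and order statistics, a standard technique for moments of marginals \cite{ALPT,V11}. Our nuclear norm inequality uses three classical devices. The first is the comparison with a Gaussian matrix through its polar decomposition \cite{MP}, which also produces the constant $8/(3\pi)$ in \cite{BKS}. The second is Coulson's integral formula \cite{Coulson}. The third is the pair of scalar inequalities of Adamovi\'c--Mitrinovi\'c and Lazarevi\'c \cite{Mit}.

\subsection{Main Results}
Fix $\theta\in(0,1)$ and $q\in(2,4]$. Let $\gamma_q$ be the $q$-th absolute moment of a standard normal variable, and set
\begin{equation}\label{eq:const}
m=\frac8{3\pi},\qquad \kappa_q=\gamma_q\big(\theta^{1-q/2}-1\big),\qquad p_q=\frac{m^q\,n^{q/2}}{\kappa_q}.
\end{equation}
Numerically,
\[
p_4\approx0.173\,\frac{\theta}{1-\theta}\,n^2,\qquad p_3\approx0.383\,\frac{\sqrt\theta}{1-\sqrt\theta}\,n^{3/2}.
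\]

\subsubsection{The Threshold for Correctness}
\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Fix $\eps\in(0,1)$ and let $n\to\infty$. With probability at least $1-1/p$, all global maximizers of \eqref{eq:prog} satisfy
\[
\operatorname{err}(\hat A)=\begin{cases}o(1)&\text{if }p\ge(1+\eps)p_q,\\ 2-o(1)&\text{if }n\le p\le(1-\eps)p_q.\end{cases}
\]
\end{theorem}

The threshold comes from comparing two candidates. Normalize the objective per row and per sample, and measure it relative to its value on Gaussian data. The true dictionary scores $\kappa_q$. The orthogonal matrix best aligned with $n$ of the samples scores at least about $m^qn^{q/2}/p$, because $m$ is the mean of the quarter-circle law. These scores agree at $p=p_q$. The main work is to prove that no orthogonal matrix asymptotically beats both candidates.

\subsubsection{The Error above the Threshold}
\begin{theorem}[Informal version of Theorem \ref{thm:rate}]
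Let $q=4$, $p\ge(1+\eps)p_4$ and $\ln p=o(n^2)$. With probability at least $1-1/p$, all global maximizers of \eqref{eq:prog} satisfy
\[
\operatorname{err}(\hat A)=\frac{1+o(1)}{3(1-\theta)^2}\cdot\frac np.
\]
\end{theorem}

\subsubsection{Observations and Implications}
At $p\asymp n^2\ln n$, the bound \eqref{eq:old} is a constant, while the true error has order $1/(n\ln n)$. To guarantee an error of order $1/n$, the bound \eqref{eq:old} needs order $n^4\ln n$ samples, while $(1+\eps)p_4$ samples suffice. As $p$ crosses $p_4$, the error drops from $2-o(1)$ directly to order $1/n$.

These thresholds belong to the estimator \eqref{eq:prog}. They are not information-theoretic limits, since other estimators succeed with a nearly linear number of samples if running time is ignored \cite{AY}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Index sets in subscripts denote submatrices. For a vector $v$, the vector $v_B$ has the coordinates outside $B$ set to zero.

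Let $Z=X_o/\sqrt\theta$, with columns $z_1,\dots,z_p$. Its entries are symmetric and sub-Gaussian with unit variance. The matrix $Z_J$ consists of the columns indexed by $J$. We substitute $W=AD_o$, write $w_i$ for the rows of $W$, and define
\[
\hat f(w)=\frac1p\sum_{j=1}^p|\ip{w}{z_j}|^q,\qquad f(w)=\E\hat f(w),\qquad F(W)=\sum_{i=1}^n\hat f(w_i).
\]
Then \eqref{eq:prog} is the maximization of $F$ over $\On$. Put
\[
g(W)=\|W\|_4^4,\qquad d(W)=\min_{P\in\SP}\|W-P\|_F,\qquad \rho=p_q/p,
\]
so that $\operatorname{err}(A)=d(AD_o)^2/n$.

We always assume $p\ge n$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\theta$ and $q$. A term $o(1)$ tends to zero as $n\to\infty$, uniformly in $p$, with all other parameters fixed. An event holds \emph{w.h.p.} if it fails with probability at most $C'p^{-2}$ for all $n\ge n_0$ and all $p$ in the stated range. Here $C'$ and $n_0$ depend only on $\theta$, $q$ and the fixed parameters of the statement. For large $n$, such an event has probability at least $1-1/p$.

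\subsection{Organization of this Paper}
Section \ref{sec:key} establishes the threshold, and Section \ref{sec:rate} the error formula. Section \ref{sec:exp} compares the formula with published experiments, and Section \ref{sec:disc} discusses the limits of the results. Proofs are in Appendices \ref{app:A} and \ref{app:B}. Appendix \ref{app:C} states the standard tools (T1)--(T7) that they use.

\section{Key Analysis and Main Result}\label{sec:key}

\subsection{Expectation and Spikes of the Objective}
For a unit vector $w$, define the normalized signal
\[
\chi(w)=\frac{f(w)-\gamma_q}{\kappa_q},
\]
so that $\chi(e_i)=1$. Let $a_s(w)$ be the Euclidean norm of the $s$ coordinates of $w$ that are largest in absolute value.

\begin{lemma}[Properties of the Expectation]\label{lem:pop}
For every unit vector $w$ and $1\le s\le n$,
\[
c\|w\|_4^4\le\chi(w)\le1-c\big(1-\|w\|_4^4\big),\qquad \chi(w)\le a_s(w)^q+C/\sqrt s.
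\]
\end{lemma}
\begin{proof}See \ref{pf:pop}.\end{proof}

The empirical objective differs from its expectation mainly through a bounded number of terms. Define
\[
H_s(w)=\frac1p\max_{|J|=s}\sum_{j\in J}|\ip w{z_j}|^q.
\]

\begin{lemma}[Expectation plus Spikes]\label{lem:spike}
W.h.p.,
\begin{equation}\label{eq:order}
\max_{|J|=r}\|Z_J\|^2\le C\big(n+r\ln(ep/r)\big)\qquad\text{for all }1\le r\le p.
\end{equation}
Moreover, for each $\delta>0$ there is $s_0$ such that, for each fixed $s\ge s_0$, w.h.p.
\[
\sup_{|w|=1}\big|\hat f(w)-f(w)-H_s(w)\big|\le\delta(1+\rho).
\]
\end{lemma}
\begin{proof}See \ref{pf:spike}.\end{proof}

\subsection{Signal and Spikes over the Orthogonal Group}
The first lemma converts $g$ into distance. The upper bound in \eqref{eq:gd} is stated in \cite{Zhai}. We also need a version for submatrices.

\begin{lemma}[The $\ell^4$-Norm and Distance]\label{lem:assign}
Every square submatrix $V$ of an orthogonal matrix satisfies $\|V\|_4^4\le\max_\pi\sum_i|V_{i\pi(i)}|$, where $\pi$ ranges over permutations. For $W\in\On$,
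\begin{equation}\label{eq:gd}
2n-2n^{3/4}g(W)^{1/4}\le d(W)^2\le2\big(n-g(W)\big).
\end{equation}
\end{lemma}
\begin{proof}See \ref{pf:assign}.\end{proof}

The next inequality is the core of the argument. Let $m_n=n^{-3/2}\E\|G\|_*$, where $G$ is an $n\times n$ standard Gaussian matrix. By (T4), $\liminf m_n\ge m$.

\begin{lemma}[Nuclear Norm Inequality]\label{lem:nuc}
Let $\tilde Z\in\R^{n\times p}$ have independent centered entries with a common variance $\sigma^2\le1$. Let $\Lambda_1\in\R^{n\times n}$ and $\Lambda_2\in\R^{n\times p}$ be deterministic, and let $\lambda_1,\dots,\lambda_n$ be the Euclidean norms of the rows of $[\Lambda_1,\Lambda_2]$. Then
\[
\E\Big\|\Lambda_1+\frac{\Lambda_2\tilde Z^\top}{m\sqrt n}\Big\|_*\le\frac34\max\Big\{1,\frac m{m_n}\Big\}^{4/3}\sum_{i=1}^n\lambda_i^{4/3}+\frac{n+3}4.
\]
\end{lemma}
\begin{proof}See \ref{pf:nuc}.\end{proof}

For $\tilde Z=Z$, the bound is asymptotically attained both at $(\Lambda_1,\Lambda_2)=(I,0)$ and at $(0,[I,0])$. These cases correspond to the two candidates in the introduction. By duality, the lemma limits how well an orthogonal matrix can align with atoms and samples together. Define
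\[
b_s(w)=\frac1{m\sqrt n}\max_{|J|=s}|Z_J^\top w|,\qquad\text{so that}\qquad H_s(w)\le\kappa_q\,\rho\,b_s(w)^q.
\]

\begin{proposition}[Trade-off between Signal and Spikes]\label{prop:trade}
Fix $s\ge1$ and $\delta>0$, and let $n\le p\le n^3$. W.h.p., every $W\in\On$ satisfies
\[
\frac1n\sum_{i=1}^n\big(a_s(w_i)^2+b_s(w_i)^2\big)^2\le1+\delta.
\]
\end{proposition}
\begin{proof}See \ref{pf:trade}.\end{proof}

A single summand can be about $m^{-4}\approx1.93$. The average is at most $1+\delta$ because the rows are orthogonal.

\subsection{Main Statistical Result}
\begin{theorem}[Exact Threshold for the Global Optima]\label{thm:main}
Fix $\theta\in(0,1)$, $q\in(2,4]$ and $\eps\in(0,1)$. Let $Y$ follow \eqref{eq:model}, and let $p_q$ be given by \eqref{eq:const}. The following hold w.h.p., and in particular with probability at least $1-1/p$ for $n\ge n_0(\theta,q,\eps)$.
\begin{enumerate}
\item[(a)] If $p\ge(1+\eps)p_q$, every global maximizer $\hat A$ of \eqref{eq:prog} satisfies $\operatorname{err}(\hat A)\le\eps$.
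\item[(b)] If $n\le p\le(1-\eps)p_q$, every global maximizer $\hat A$ of \eqref{eq:prog} satisfies $\operatorname{err}(\hat A)\ge2-\eps$ and $\|\hat AD_o\|_4^4\le\eps n$.
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{pf:main}.\end{proof}

In case (b), all but a vanishing fraction of the estimated atoms are nearly orthogonal to every true atom.

\section{Analysis of the Estimation Error}\label{sec:rate}
In this section $q=4$ and $p\ge p_4$. Write $\kappa=\kappa_4=3(1-\theta)/\theta$. Then
\begin{equation}\label{eq:four}
f(w)=3|w|^4+\kappa\|w\|_4^4,\qquad \frac{n^2}{\kappa p}\le m^{-4}<1.93.
\end{equation}

\subsection{Expansion around the Ground Truth}
Let $\mathcal E=\hat f-f$, a homogeneous quartic on $\R^n$. Define $N,K\in\R^{n\times n}$ by
\[
N_{il}=\frac1p\sum_{j=1}^pZ_{ij}^3Z_{lj}\quad(l\ne i),\qquad N_{ii}=0,\qquad K=\frac{N-N^\top}{2\kappa},
\]
and let $N_i$ be the $i$-th row of $N$.

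\begin{lemma}[Local Expansion]\label{lem:local}
For each $\delta\in(0,1)$ there is $\beta>0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(i)] For every $i$ and every unit vector $w=\alpha e_i+v$ with $v\perp e_i$,
\[
\big|\mathcal E(w)-\mathcal E(e_i)-4\ip{N_i}v-\mathcal E(v)\big|\le\delta|w-e_i|^2.
\]
\item[(ii)] $|\mathcal E(v)|\le C|v|^4$ for every $v\in\R^n$.
\item[(iii)] $\mathcal E(v)\le(n^2/p)|v_{B^c}|^4+\delta$ whenever $|v|\le1$ and $B\subset[n]$ has at most $\beta n$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}See \ref{pf:local}.\end{proof}

\begin{lemma}[Size of the Linear Term]\label{lem:score}
For each $\delta>0$, w.h.p.
\[
\|N\|\le\delta,\qquad \Big|\|K\|_F-\frac n{(1-\theta)\sqrt{3p}}\Big|\le\frac{\delta n+C\sqrt{\ln p}}{\sqrt p}.
\]
\end{lemma}
\begin{proof}See \ref{pf:score}.\end{proof}

\subsection{The Exact Error}
Theorem \ref{thm:main} leaves open the possibility that $o(n)$ rows of a maximizer follow samples. Orthogonality forces such rows to displace the remaining rows. We show that this displacement costs more than the spikes gain, because $m^{-4}<2$.

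\begin{theorem}[Exact Error of the Global Optima]\label{thm:rate}
Fix $\theta,\eps\in(0,1)$, and let $q=4$ and $p\ge(1+\eps)p_4$. The following holds w.h.p., and in particular with probability at least $1-1/p$ for $n\ge n_0(\theta,\eps)$. Let $\hat A$ be any global maximizer of \eqref{eq:prog}, let $P\in\SP$ be closest to $\hat AD_o$ in Frobenius norm, and put $W=P^\top\hat AD_o$. Then
\[
\|W-I-K\|_F\le\eps\|K\|_F,\qquad \|W-I\|\le\eps,
\]
and
\[
\bigg|\sqrt{\operatorname{err}(\hat A)}-\frac1{1-\theta}\sqrt{\frac n{3p}}\bigg|\le\eps\sqrt{\frac np}+C\sqrt{\frac{\ln p}{np}}.
\]
\end{theorem}
\begin{proof}See \ref{pf:rate}.\end{proof}

The operator norm bound shows that every atom is recovered.

\section{Comparison with Reported Experiments}\label{sec:exp}
The experiments in \cite{Zhai,Shen} report $1-\|\hat AD_o\|_4^4/n$. By Theorem \ref{thm:rate} and \eqref{eq:good} below, this quantity is asymptotic to $2n/(3(1-\theta)^2p)$. The runs in the following table all use $p=400n$, which exceeds $p_4$.

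\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Source&$\theta$&$n$&Reported $\ell^4$ error&Formula\\\hline
\cite[Table 2]{Zhai}&0.3&$25,50,100,200,400$&$0.34\%$ to $0.35\%$&$0.340\%$\\
\cite[Table 1]{Shen}&0.1&$100,200,400$&$0.21\%$&$0.206\%$\\\hline
\end{tabular}
\end{center}

The formula has no fitted parameter. The reported values come from an iterative algorithm whose output is not certified to be a global maximizer, so this comparison is only a consistency check.

\section{Conclusions and Discussions}\label{sec:disc}
For fixed $\theta$, Theorems \ref{thm:main} and \ref{thm:rate} determine the sample complexity and the error of the $\ell^4$ program up to factors $1+o(1)$. Theorem \ref{thm:main} also determines the sample complexity for every $q\in(2,4)$.

We have not treated the window $p=(1+o(1))p_q$, sparsity levels that vary with $n$, exponents $q>4$, or the exact error for $q<4$. Like the main theorem of \cite{Zhai}, our results concern global maximizers. A local algorithm, such as the matching, stretching and projection iteration of \cite{Zhai}, may have a different threshold.

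\appendix
\section{Proofs of Section \ref{sec:key}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:pop}}\label{pf:pop}
Let $\nu=q/2\in(1,2]$, and let $\xi,\xi_1,\dots,\xi_n$ be independent Bernoulli$(\theta)$ variables. Put $U=\sum_lw_l^2\xi_l/\theta\in[0,1/\theta]$. Conditioning on the support of a sample gives $f(w)=\gamma_q\E U^\nu$. Hence
\[
\chi(w)=\frac{\E U^\nu-1}{\theta^{1-\nu}-1},\qquad \E U=1,\qquad \Var U=\frac{1-\theta}\theta\|w\|_4^4.
\]
With $c_0=\nu(\nu-1)\theta^{2-\nu}/2$, the function $\psi(t)=t^\nu-c_0t^2$ is convex on $[0,1/\theta]$. Since $U$ is a convex combination of copies of $\xi/\theta$, we have $\psi(1)\le\E\psi(U)\le\E\psi(\xi/\theta)$. That is,
\[
1+c_0\frac{1-\theta}{\theta}\|w\|_4^4\le\E U^\nu\le\theta^{1-\nu}-c_0\frac{1-\theta}\theta\big(1-\|w\|_4^4\big).
\]
This proves the first claim.

For the second, let $S$ index the $s$ largest coordinates, and write $a=a_s(w)>0$. Put $U'=\sum_{l\in S}w_l^2\xi_l/\theta+1-a^2\in[0,1/\theta]$. Since $w_l^2\le1/s$ outside $S$, we have $\E(U-U')^2\le1/(\theta s)$. Therefore $\E U^\nu\le\E(U')^\nu+C/\sqrt s$.

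Let $V=\xi/\theta-1$. The variable $U'$ is a convex combination of copies of $1+a^2V$, so
\[
\E(U')^\nu-1\le\E(1+a^2V)^\nu-1=a^q\,h(a^{-2}),\qquad h(t)=\E(t+V)^\nu-t^\nu.
\]
For $t>1$, concavity of $x^{\nu-1}$ gives $h'(t)=\nu(\E(t+V)^{\nu-1}-t^{\nu-1})\le0$. Thus $h(a^{-2})\le h(1)=\theta^{1-\nu}-1$, which proves the claim.\qed

\subsection{Proof of Lemma \ref{lem:spike}}\label{pf:spike}
For each $r$, apply (T1) with $t^2=4r\ln(ep/r)$ to the at most $(ep/r)^r$ matrices $Z_J$ with $|J|=r$. Since $r\ln(ep/r)\ge\ln p$, the failure probability for this $r$ is at most $2p^{-3}$. Summing over $r$ proves \eqref{eq:order}.

Assume \eqref{eq:order}. For a unit vector $w$, let $t_1\ge\dots\ge t_p$ be the numbers $|\ip w{z_j}|$ in decreasing order. Then
\[
t_r^2\le C\big(n/r+\ln(ep/r)\big),\qquad \sum_rt_r^2\le Cp.
\]
Fix a large level $T$, and put $h(t)=\min\{|t|,T\}^q$. The number $k$ of indices with $t_r>T$ is at most $Cp/T^2$. We have
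\[
\hat f(w)-H_s(w)-\frac1p\sum_rh(t_r)=\frac1p\sum_{r>s}\big(t_r^q-h(t_r)\big)-\frac1p\sum_{r\le s}h(t_r).
\]
The second term on the right has absolute value at most $sT^q/p=o(1)$. The first is nonnegative and at most
\[
\frac1p\sum_{s<r\le k}t_r^q\le C\rho\sum_{r>s}r^{-q/2}+C\int_0^{C/T^2}\ln^{q/2}(e/u)\,du.
\]
Since $q>2$, this is at most $\delta(1+\rho)/3$ once $s$ and $T$ are large in terms of $\delta,\theta,q$.

By (T1), we may also choose $T$ so that $|\E h(\ip w{z_1})-f(w)|\le\delta/3$ for all unit $w$. Finally, (T2) gives w.h.p.
\[
\sup_{|w|=1}\Big|\frac1p\sum_jh(\ip w{z_j})-\E h(\ip w{z_1})\Big|\le4qT^{q-1}\sqrt{\frac np}+T^q\sqrt{\frac{\ln p}p}.
\]
This is $o(1)(1+\rho)$, because $\sqrt{n/p}\le Cn^{1/2-q/4}\sqrt\rho$. Adding the errors completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:assign}}\label{pf:assign}
The matrix $(V_{il}^2)$ is doubly substochastic, so it is dominated entrywise by a doubly stochastic matrix $Q$. Hence $\|V\|_4^4\le\sum_{i,l}Q_{il}|V_{il}|$. By Birkhoff's theorem, $Q$ is a convex combination of permutation matrices, which gives the first claim.

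For $W\in\On$ we have $d(W)^2=2n-2\max_\pi\sum_i|W_{i\pi(i)}|$. The maximum is at least $g(W)$ by the first claim. It is at most $n^{3/4}g(W)^{1/4}$ by H\"older's inequality.\qed

\subsection{Proof of Lemma \ref{lem:nuc}}\label{pf:nuc}
For a random $n\times n$ matrix $M$, define
\[
\mathcal J(M)=\frac1\pi\int_0^\infty\ln\E\det\big(I+t^{-2}MM^\top\big)\,dt.
\]
Apply the identity $\int_0^\infty\ln(1+x^2/t^2)\,dt=\pi|x|$ to each singular value of $M$. Tonelli's theorem and Jensen's inequality then give
\begin{equation}\label{eq:coulson}
\E\|M\|_*\le\mathcal J(M).
\end{equation}

\paragraph{A scalar inequality.}
For $r\ge0$, put
\[
\phi(r)=\frac1\pi\int_0^1\ln\Big(1+\frac{r^2u^2}{1-u^2}\Big)(1+u^{-2})\,du.
\]
We claim that
\begin{equation}\label{eq:phi}
\phi(1)=\frac2\pi=\frac{3m}4,\qquad \phi(r)\le\frac{3m}4\,r^{4/3}.
\end{equation}
The case $r=0$ is trivial. For $r>0$, integrate by parts using $1+u^{-2}=(u-1/u)'$. The boundary terms vanish, and
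\[
\phi(r)=\frac{2r^2}\pi\int_0^1\frac{du}{1+(r^2-1)u^2}.
\]
This gives $\phi(1)=2/\pi$, and
\[
\frac{\pi\,\phi(r)}{2r^{4/3}}=
\begin{cases}
y/(\sin y\,\cos^{-1/3}y)&\text{if }r=1/\cos y,\ 0<y<\pi/2,\\
y/(\sinh y\,\cosh^{-1/3}y)&\text{if }r=1/\cosh y,\ y>0.
\end{cases}
\]
Both denominators vanish at $y=0$. Their derivatives equal $\frac23x^{2/3}+\frac13x^{-4/3}$, with $x=\cos y$ and $x=\cosh y$ respectively. This is at least $1$ by the arithmetic--geometric mean inequality. Both ratios are therefore at most $1$, which proves \eqref{eq:phi}.

\paragraph{The Gaussian case.}
Let $R\in\R^{n\times(n+p)}$ be deterministic with row norms $r_i$. Let $\Gamma\in\R^{(n+p)\times n}$ be standard Gaussian, and put $M_0=R\Gamma/\sqrt n$. We show that
\begin{equation}\label{eq:gauss}
\mathcal J(M_0)\le\frac{3m}4\sum_ir_i^{4/3}+\frac{m(n+3)}4.
\end{equation}
For any $M$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
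\det\big(I+t^{-2}MM^\top\big)=\sum_{k=0}^nt^{-2k}\sum_{|S|=|S'|=k}\det(M_{S,S'})^2.
\end{equation}
The columns of $M_0$ are independent and centered, with covariance $RR^\top/n$. Expanding the determinant and using Hadamard's inequality, we get
\[
\E\det\big((M_0)_{S,S'}\big)^2=\frac{k!}{n^k}\det\big((RR^\top)_{S,S}\big)\le\frac{k!}{n^k}\prod_{i\in S}r_i^2.
\]
Summing over $S'$ produces the factor $\binom nkk!\,n^{-k}=\prod_{j=0}^{k-1}(1-j/n)$. For every $\tau\in(0,1)$ and $0\le k\le n$,
\[
\sum_{j=0}^{k-1}\ln\frac{1-j/n}\tau\le-\ln\tau+n\int_0^{1-\tau}\ln\frac{1-x}\tau\,dx=-(n+1)\ln\tau-n(1-\tau).
\]
Here we separated the term $j=0$, discarded the negative terms, and compared the remaining decreasing terms with an integral. Substituting into \eqref{eq:CB} yields
\[
\ln\E\det\big(I+t^{-2}M_0M_0^\top\big)\le\sum_i\ln\Big(1+\frac{\tau r_i^2}{t^2}\Big)-(n+1)\ln\tau-n(1-\tau).
\]
Write $t=1/u-u$ with $u\in(0,1)$, and choose $\tau=1-u^2$. (This is the value suggested by the Marchenko--Pastur law when all $r_i=1$.) Then $\tau/t^2=u^2/(1-u^2)$ and $|dt|=(1+u^{-2})\,du$. Integrating gives
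\[
\mathcal J(M_0)\le\sum_i\phi(r_i)+(n+1)\phi(1)-\frac{4n}{3\pi}.
\]
Since $4/(3\pi)=m/2$, inequality \eqref{eq:gauss} follows from \eqref{eq:phi}.

\paragraph{Reduction to the Gaussian case.}
Let $G$ be an $n\times n$ standard Gaussian matrix independent of $\tilde Z$. Write $G=\Sigma O$, with $\Sigma=(GG^\top)^{1/2}$ and $O\in\On$. Orthogonal invariance gives $\E\Sigma=m_n\sqrt n\,I$. Put
\[
M=\frac1{\sqrt n}\Big(\frac m{m_n}\Lambda_1\Sigma+\Lambda_2\tilde Z^\top\Big).
\]
By Jensen's inequality in $G$ and by \eqref{eq:coulson},
\[
\E\big\|m\Lambda_1+\Lambda_2\tilde Z^\top/\sqrt n\big\|_*\le\E\|M\|_*\le\mathcal J(M).
\]

Condition on $G$. Each entry of $\tilde Z$ affects only one column of $M$, so every minor of $M$ is affine in each entry of $\tilde Z$. The right side of \eqref{eq:CB} thus has degree at most two in each entry. Its expectation depends only on the first two moments of the entries. Consequently $\mathcal J(M)$ is unchanged if we replace $\tilde Z$ by $\sigma G'$, where $G'$ is an independent standard Gaussian matrix.

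After this replacement, $MO=R\Gamma/\sqrt n$, where
\[
R=\Big[\frac m{m_n}\Lambda_1,\ \sigma\Lambda_2\Big],\qquad \Gamma=\begin{bmatrix}G\\ (G')^\top O\end{bmatrix}.
\]
Given $G$, the matrix $(G')^\top O$ is standard Gaussian, so $\Gamma$ is standard Gaussian. Also $\mathcal J(MO)=\mathcal J(M)$ and $r_i\le\max\{1,m/m_n\}\lambda_i$. Apply \eqref{eq:gauss} and divide by $m$.\qed

\subsection{Proof of Proposition \ref{prop:trade}}\label{pf:trade}
By \eqref{eq:order}, there is a constant $C_0$ such that w.h.p.\ $a_s(w)^2+b_s(w)^2\le C_0^2$ for all unit $w$. Put $\Phi=[I,\,Z/(m\sqrt n)]\in\R^{n\times(n+p)}$.

\paragraph{Union bound.}
Let $\mathcal L$ be the set of $n\times(n+p)$ matrices with entries in $n^{-1}\mathbb Z$ in which each row has at most $2s$ nonzero entries and norm at most $C_0^3$. Since $p\le n^3$, we have $|\mathcal L|\le\exp(Csn\ln n)$.

For $\Lambda\in\mathcal L$, the function $Z\mapsto\|\Lambda\Phi^\top\|_*$ is convex. It is $(C_0^3/m)$-Lipschitz in Frobenius norm, since $\|M_1M_2\|_*\le\|M_1\|_F\|M_2\|_F$ and $\|\Lambda\|_F\le C_0^3\sqrt n$.

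Work under the truncated law $\PP'$ of (T7). Lemma \ref{lem:nuc} bounds the mean of this function. By (T3), the function exceeds its mean by $\delta n/8$ with probability at most $C\exp(-c\delta^2n^2/\ln^2p)$. A union bound over $\mathcal L$ shows that, w.h.p.,
\begin{equation}\label{eq:net}
\|\Lambda\Phi^\top\|_*\le\frac34\sum_i\lambda_i^{4/3}+\frac n4+\frac{\delta n}8+o(n)\qquad\text{for all }\Lambda\in\mathcal L,
\end{equation}
where $\lambda_i$ are the row norms of $\Lambda$.

\paragraph{Duality.}
Let $W\in\On$. In the $i$-th row of $W\Phi$, keep the $s$ largest entries in absolute value from each of the two blocks, and set the others to zero. Call the result $u_i$, and put $r_i=|u_i|$. Then $r_i^2=a_s(w_i)^2+b_s(w_i)^2\le C_0^2$.

Let $\Lambda$ have rows $r_i^2u_i$, with each entry rounded toward zero to a multiple of $1/n$. Then $\Lambda\in\mathcal L$ and $\lambda_i\le r_i^3$. By \eqref{eq:net},
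\[
\sum_ir_i^4-2sC_0\le\ip\Lambda{W\Phi}=\ip{\Lambda\Phi^\top}W\le\|\Lambda\Phi^\top\|_*\le\frac34\sum_ir_i^4+\frac n4+\frac{\delta n}8+o(n).
\]
Hence $\sum_ir_i^4\le(1+\delta)n$ for large $n$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Fix a small $\delta>0$ and an integer $s\ge\max\{s_0,\delta^{-2}\}$, with $s_0$ from Lemma \ref{lem:spike}. Define
\[
\Psi(W)=\frac{F(W)/n-\gamma_q}{\kappa_q},\qquad \bar\chi(W)=\frac1n\sum_i\chi(w_i)\in[0,1].
\]
By Lemma \ref{lem:spike}, w.h.p.\ and uniformly over $W\in\On$,
\begin{equation}\label{eq:Psi}
\Psi(W)=\bar\chi(W)+\frac1{\kappa_qn}\sum_iH_s(w_i)+O(\delta)(1+\rho).
\end{equation}

\paragraph{Upper bound.}
We claim that w.h.p., for all $W\in\On$,
\begin{equation}\label{eq:upper}
\Psi(W)\le\bar\chi(W)+\rho\big(1-\bar\chi(W)\big)+C\delta(1+\rho).
\end{equation}
If $p>n^3$, then \eqref{eq:order} gives $H_s(w)\le C(n+s\ln(ep))^2/p=o(1)$ for unit $w$, and the claim follows.

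If $p\le n^3$, write $a_i=a_s(w_i)$ and $b_i=b_s(w_i)$. Since $2<q\le4$, Proposition \ref{prop:trade} gives
\[
\frac1n\sum_i(a_i^q+b_i^q)\le\frac1n\sum_i(a_i^2+b_i^2)^{q/2}\le\Big(\frac1n\sum_i(a_i^2+b_i^2)^2\Big)^{q/4}\le1+\delta.
\]
By Lemma \ref{lem:pop}, $n^{-1}\sum_ib_i^q\le1-\bar\chi(W)+C\delta$. Now \eqref{eq:upper} follows from \eqref{eq:Psi} and $H_s(w_i)\le\kappa_q\rho b_i^q$.

\paragraph{Lower bound.}
We claim that w.h.p.
\begin{equation}\label{eq:lower}
\max_{W\in\On}\Psi(W)\ge\max\{1,\rho\}-C\delta(1+\rho).
\end{equation}
If $\rho\le1$, take $W=I$ in \eqref{eq:Psi}.

Suppose $\rho>1$, so that $p\le Cn^2$. Let $Z_{[n]}$ consist of the first $n$ columns of $Z$. By (T4) and (T7), the $\PP'$-median of $\|Z_{[n]}\|_*$ is at least $(1-\delta/2)mn^{3/2}$ for large $n$. The nuclear norm is convex and $\sqrt n$-Lipschitz. Thus (T3) gives $\|Z_{[n]}\|_*\ge(1-\delta)mn^{3/2}$ w.h.p.

Choose $W\in\On$ with $\sum_i\ip{w_i}{z_i}=\tr(WZ_{[n]})=\|Z_{[n]}\|_*$. Then
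\[
\frac1n\sum_iH_s(w_i)\ge\frac1{np}\sum_{i=1}^n|\ip{w_i}{z_i}|^q\ge\frac1p\Big(\frac{\|Z_{[n]}\|_*}n\Big)^q\ge(1-\delta)^q\kappa_q\rho.
\]
Since $\bar\chi\ge0$, this proves \eqref{eq:lower}.

\paragraph{Conclusion.}
By \eqref{eq:upper} and \eqref{eq:lower}, every maximizer $W$ of $F$ satisfies
\[
\bar\chi(W)+\rho\big(1-\bar\chi(W)\big)\ge\max\{1,\rho\}-C\delta(1+\rho).
\]
In case (a), $1-\rho\ge\eps/2$, so $1-\bar\chi(W)\le C\delta/\eps$. Lemma \ref{lem:pop} then gives $1-g(W)/n\le C\delta/\eps$. In case (b), $(\rho-1)/(\rho+1)\ge\eps/2$, so $\bar\chi(W)\le C\delta/\eps$. Lemma \ref{lem:pop} then gives $g(W)/n\le C\delta/\eps$. Both assertions follow from \eqref{eq:gd} when $\delta$ is small enough.\qed

\section{Proofs of Section \ref{sec:rate}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:local}}\label{pf:local}
Let $\delta'\in(0,1)$ be a small constant multiple of $\delta$, and take $s$ from Lemma \ref{lem:spike} for $\delta'$. Put $h(w)=H_s(w)^{1/4}$. This is a maximum of seminorms, hence a seminorm. Since $\rho\le1$, Lemma \ref{lem:spike}, homogeneity and (T7) give w.h.p., for all $w\in\R^n$,
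\begin{equation}\label{eq:semi}
|\mathcal E(w)-h(w)^4|\le2\delta'|w|^4,\qquad h(w)\le C|w|,\qquad \max_ih(e_i)\le(s/p)^{1/4}\ln p=o(1).
\end{equation}
The constant in the middle bound does not depend on $s$, because $(n+s\ln(ep))^2/p\le2n^2/p+o(1)$. This proves (ii).

For (i), let $u$ be a unit vector. By \eqref{eq:semi} and the triangle inequality for $h$,
\[
|\mathcal E(u+te_i)-\mathcal E(u)|\le C\delta'\qquad\text{for }|t|\le1.
\]
The difference is a polynomial of degree at most four in $t$, so each of its coefficients is $O(\delta')$. Let $\mathcal E[\cdot,\cdot,\cdot,\cdot]$ be the symmetric four-linear form of $\mathcal E$, with exponents denoting repeated arguments. We have shown that
\[
\big|\mathcal E[e_i^k,v^{4-k}]\big|\le C\delta'|v|^{4-k}\qquad(1\le k\le4,\ v\in\R^n).
\]
For $v\perp e_i$ we have $\mathcal E[e_i^3,v]=\ip{N_i}v$. The expression in (i) therefore equals
\[
(\alpha^4-1)\mathcal E(e_i)+4(\alpha^3-1)\mathcal E[e_i^3,v]+6\alpha^2\mathcal E[e_i^2,v^2]+4\alpha\mathcal E[e_i,v^3].
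\]
Now $|1-\alpha^k|\le k(1-\alpha)$, $|v|\le1$ and $|v|^2\le2(1-\alpha)=|w-e_i|^2$. So the expression is $O(\delta')|w-e_i|^2$, which proves (i).

For (iii), if $p>n^3$, then $h(v)=o(1)$ uniformly over $|v|\le1$ by \eqref{eq:order}, and \eqref{eq:semi} suffices. Suppose $p\le n^3$. By (T1), w.h.p.\ every entry of $Z^\top Z-nI$ is $O(\sqrt{n\ln n})$. Hence
\[
\max_{|J|=s}\|Z_J\|^2\le(1+o(1))n.
\]
There are at most $(e/\beta)^{\beta n}p^s$ pairs $(B,J)$ with $|B|\le\beta n$ and $|J|=s$. By (T1) and a union bound, w.h.p.\ all of them satisfy $\|Z_{B,J}\|^2\le C\beta\ln(e/\beta)\,n+o(n)$. Splitting $v=v_{B^c}+v_B$, we obtain
\[
h(v)\le p^{-1/4}\max_{|J|=s}|Z_J^\top v|\le\Big(\frac{n^2}p\Big)^{1/4}\Big(|v_{B^c}|+C\sqrt{\beta\ln(e/\beta)}+o(1)\Big).
\]
Since $n^2/p\le C$, claim (iii) follows from \eqref{eq:semi} for small $\beta$.\qed

\subsection{Proof of Lemma \ref{lem:score}}\label{pf:score}
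By (T7), it suffices to work under $\PP'$. Write $\mu_k$ for the $k$-th moment of an entry under this law. We have $pN=\sum_j\Xi_j$, where $(\Xi_j)_{il}=Z_{ij}^3Z_{lj}$ for $i\ne l$ and the diagonal of $\Xi_j$ is zero. These matrices are independent and centered, and $\|\Xi_j\|_F\le n\ln^4p$. Symmetry of the entries gives
\[
\E\,\Xi_j\Xi_j^\top=\E\,\Xi_j^\top\Xi_j=(n-1)\mu_6\mu_2I.
\]
By (T5), w.h.p.\ $\|N\|\le C(\sqrt{n\ln p/p}+n\ln^5p/p)$. This is $o(1)$, since $p\ge cn^2$.

Next let $\zeta_j=\Xi_j-\Xi_j^\top$ and $S=\|\sum_j\zeta_j\|_F=2\kappa p\|K\|_F$. The entry $(\zeta_j)_{il}$ is odd in each of $Z_{ij}$ and $Z_{lj}$. The entries above the diagonal are therefore uncorrelated. Each has variance
\[
2(\mu_6\mu_2-\mu_4^2)=2\Big(\frac{15}{\theta^2}-\frac9{\theta^2}\Big)+o(1)=\frac{12}{\theta^2}+o(1).
\]
It follows that $\E S^2=(12\theta^{-2}+o(1))n^2p$, and that $\E\ip Q{\zeta_j}^2\le C$ whenever $\|Q\|_F\le1$.

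Apply (T6) with $U=2n\ln^4p$ and $V\le C(p+n^2\sqrt p\ln^4p)$. Integrating the tail bound gives $\Var S\le C(V+U^2)=o(n^2p)$. Thus $\E S=(\sqrt{12}/\theta+o(1))n\sqrt p$. The same tail bound gives, w.h.p.,
\[
|S-\E S|\le C\big(\sqrt{V\ln p}+U\ln p\big)\le C\sqrt{p\ln p}+o(n\sqrt p).
\]
Divide by $2\kappa p=6(1-\theta)p/\theta$ to finish the proof.\qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{pf:rate}
Fix a small $\eta>0$. We work on the events of Lemmas \ref{lem:local} and \ref{lem:score} with $\delta=\eta^2$, and we let $\beta$ be given by Lemma \ref{lem:local}. We also work on the event of Theorem \ref{thm:main}(a), with $\min\{\eps,\beta\eta\}$ in place of $\eps$. No constant below depends on $\eta$. Note that $\|K\|\le\eta^2/\kappa$.

\paragraph{Expansion of the objective.}
For any $W\in\On$, put $\Delta=W-I$, with rows $\Delta_i$. Let $v_i=w_i-W_{ii}e_i$ and $\ell_i=1-\|w_i\|_4^4\ge0$. Orthogonality gives $\Delta+\Delta^\top=-\Delta^\top\Delta$. Since $N$ has zero diagonal,
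\[
\sum_i\ip{N_i}{v_i}=\ip N\Delta=\kappa\ip K\Delta-\tfrac12\ip N{\Delta^\top\Delta}=\kappa\ip K\Delta+O(\eta^2)\|\Delta\|_F^2.
\]
By \eqref{eq:four} and Lemma \ref{lem:local}(i),
\begin{equation}\label{eq:expand}
\frac{F(W)-F(I)}\kappa=4\ip K\Delta-\sum_i\ell_i+\frac1\kappa\sum_i\mathcal E(v_i)+O(\eta^2)\|\Delta\|_F^2.
\end{equation}
We have $W_{ii}=1-|\Delta_i|^2/2$ and $|v_i|\le|\Delta_i|$. Together with Lemma \ref{lem:local}(ii), this gives
\begin{equation}\label{eq:good}
\ell_i=2|\Delta_i|^2+O(|\Delta_i|^4),\qquad \mathcal E(v_i)=O(|\Delta_i|^4).
\end{equation}

\paragraph{A test point.}
The matrix $K$ is skew-symmetric, so $e^K\in\On$. Its eigenvalues are imaginary, which gives
\[
\|e^K-I\|\le\|K\|,\qquad \|e^K-I\|_F\le\|K\|_F,\qquad \|e^K-I-K\|_F\le\|K\|\,\|K\|_F.
\]
Insert these bounds into \eqref{eq:expand} and \eqref{eq:good}, and use the identity $4\ip K\Delta-2\|\Delta\|_F^2=2\|K\|_F^2-2\|\Delta-K\|_F^2$. We get
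\begin{equation}\label{eq:test}
\frac{F(e^K)-F(I)}\kappa\ge(2-C\eta)\|K\|_F^2.
\end{equation}

\paragraph{Exceptional rows of a maximizer.}
Now let $W$ be as in the theorem. It maximizes $F$, since $F$ is invariant under signed permutations of rows. The identity is a closest signed permutation to $W$. Write $d=\|\Delta\|_F=d(W)$, and define
\[
B=\{i:|\Delta_i|^2>\eta\}.
\]
By Theorem \ref{thm:main}(a), $|B|\le d^2/\eta\le\beta n$.

Let $\Delta^0$ agree with $\Delta$ on $B^c\times B^c$ and vanish elsewhere, and put $\Delta^1=\Delta-\Delta^0$. The rows and columns of $W$ are unit vectors, so its two off-diagonal blocks have equal mass:
\[
b:=\|W_{B,B^c}\|_F^2=|B|-\|W_{B,B}\|_F^2=\|W_{B^c,B}\|_F^2.
\]
Consequently,
\[
\sum_{i\notin B}|\Delta_i|^2=\|\Delta^0\|_F^2+b,\qquad \sum_{i\in B}|\Delta_i|^2=\|\Delta^1\|_F^2-b.
\]

We bound the terms of \eqref{eq:expand} in four groups. First, for the rows outside $B$, \eqref{eq:good} gives
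\begin{equation}\label{eq:g1}
\sum_{i\notin B}\Big(-\ell_i+\frac{\mathcal E(v_i)}\kappa\Big)\le-2\|\Delta^0\|_F^2-2b+C\eta d^2.
\end{equation}
Second, Lemma \ref{lem:local}(iii) and \eqref{eq:four} give
\begin{equation}\label{eq:g2}
\frac1\kappa\sum_{i\in B}\mathcal E(v_i)\le1.93\sum_{i\in B}|(w_i)_{B^c}|^4+\frac{\eta^2|B|}\kappa\le1.93\,b+C\eta d^2.
\end{equation}
Third, since $I$ is a closest signed permutation, $\tr W_{B,B}=\max_\pi\sum_{i\in B}|W_{i\pi(i)}|$, where $\pi$ ranges over permutations of $B$. By Lemma \ref{lem:assign},
\[
\sum_{i\in B}\ell_i\ge|B|-\tr W_{B,B}-b=\frac12\sum_{i\in B}|\Delta_i|^2-b=\frac12\|\Delta^1\|_F^2-\frac32b.
\]
The left side is nonnegative, so it is also at least $0.04$ times the right side. Thus
\begin{equation}\label{eq:g3}
-\sum_{i\in B}\ell_i\le-0.02\|\Delta^1\|_F^2+0.06\,b.
\end{equation}
Fourth, $\Delta^1$ has rank at most $2|B|$, so
\begin{equation}\label{eq:g4}
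|\ip K{\Delta^1}|\le\|K\|\sqrt{2|B|}\,d\le C\eta d^2.
\end{equation}

\paragraph{Conclusion.}
Substitute \eqref{eq:g1}--\eqref{eq:g4} into \eqref{eq:expand}. The total coefficient of $b$ is $-2+1.93+0.06<0$. Therefore
\begin{align*}
\frac{F(W)-F(I)}\kappa&\le2\|K\|_F^2-2\|\Delta^0-K\|_F^2-0.02\|\Delta^1\|_F^2+C\eta d^2\\
&\le2\|K\|_F^2-0.01\|\Delta-K\|_F^2+C\eta d^2.
\end{align*}
Since $F(W)\ge F(e^K)$, comparison with \eqref{eq:test} gives
\[
\|\Delta-K\|_F^2\le C\eta\big(d^2+\|K\|_F^2\big)\le C\eta\big(2\|\Delta-K\|_F^2+3\|K\|_F^2\big).
\]
For small $\eta$, we conclude that $\|\Delta-K\|_F\le C\sqrt\eta\,\|K\|_F$.

Lemma \ref{lem:score} and $p\ge cn^2$ give $\|K\|_F\le C$. Hence $\|\Delta\|\le\|K\|+C\sqrt\eta\le C\sqrt\eta$. Finally, $\operatorname{err}(\hat A)=d^2/n$ and $|d-\|K\|_F|\le C\sqrt\eta\,\|K\|_F$, so Lemma \ref{lem:score} gives the error formula. Choosing $\eta$ small in terms of $\eps$ and $\theta$ proves all three assertions.\qed

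\section{Related Lemmas and Inequalities}\label{app:C}

\paragraph{(T1) Sub-Gaussian bounds.}
For unit $w$, we have $\PP(|\ip w{z_1}|\ge t)\le2e^{-ct^2}$. Each entry of $Z^\top Z-nI$ exceeds $t$ in absolute value with probability at most $2\exp(-c\min\{t^2/n,t\})$. A fixed $a\times b$ submatrix of $Z$ has operator norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$. See \cite[Proposition 2.6.1, Theorems 2.8.1 and 4.4.5]{V18}.

\paragraph{(T2) Bounded Lipschitz averages.}
Let $h:\R\to[0,U]$ be $L$-Lipschitz with $h(0)=0$. With probability at least $1-p^{-2}$,
\[
\sup_{|w|=1}\Big|\frac1p\sum_jh(\ip w{z_j})-\E h(\ip w{z_1})\Big|\le4L\sqrt{n/p}+U\sqrt{\ln p/p}.
\]
Indeed, symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} bound the mean of the left side by $(4L/p)\,\E|\sum_j\pm z_j|\le4L\sqrt{n/p}$. The bounded differences inequality gives the second term.

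\paragraph{(T3) Convex concentration.}
Let $X$ have independent coordinates in $[-U,U]$, and let $h$ be convex and $L$-Lipschitz. If $\mu$ is a median or the mean of $h(X)$, then
\[
\PP(|h(X)-\mu|\ge t)\le C\exp\big(-ct^2/(UL)^2\big).
\]
This is Talagrand's inequality \cite[Corollary 4.10]{Ledoux}. The version for the mean follows by integrating the version for the median.

\paragraph{(T4) Quarter-circle law.}
Let $X$ be an $n\times n$ matrix with i.i.d.\ entries from a fixed law with mean zero and variance one. The empirical law of the singular values of $X/\sqrt n$ converges weakly in probability to the density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$ \cite[Theorem 3.6]{BS}. This density has mean $m$. Testing against $\min\{t,2\}$ gives $\PP(\|X\|_*\ge(m-\delta)n^{3/2})\to1$ for each $\delta>0$.

\paragraph{(T5) Matrix Bernstein inequality.}
Let $\Xi_j$ be independent centered $n\times n$ matrices with $\|\Xi_j\|\le U$. Put $V=\max\{\|\sum_j\E\,\Xi_j\Xi_j^\top\|,\|\sum_j\E\,\Xi_j^\top\Xi_j\|\}$. By \cite[Theorem 1.6]{Tropp},
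\[
\PP\Big(\Big\|\sum_j\Xi_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2V+2Ut/3}\Big).
\]

\paragraph{(T6) Norms of sums.}
Let $\zeta_j$ be independent centered vectors in a Euclidean space, with $|\zeta_j|\le U$. Put $S=|\sum_j\zeta_j|$ and $V=\sup_{|u|\le1}\sum_j\E\ip u{\zeta_j}^2+U\,\E S$. Talagrand's inequality for empirical processes \cite[Corollary 7.8]{Ledoux} gives
\[
\PP(|S-\E S|\ge t)\le C\exp\big(-ct^2/(V+Ut)\big).
\]

\paragraph{(T7) Truncation.}
We have $\PP(\max_{i,j}|Z_{ij}|>\ln p)\le2np\,e^{-\theta\ln^2p/2}\le p^{-2}$ for large $n$. Let $\PP'$ be the law of $Z$ conditioned on $\max_{i,j}|Z_{ij}|\le\ln p$. The laws $\PP$ and $\PP'$ differ by at most $p^{-2}$ in total variation. Under $\PP'$, the entries are i.i.d., symmetric and bounded by $\ln p$, and their variance is at most one. Each fixed moment differs from its value under $\PP$ by $o(1)$.

\end{document}
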